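\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\top}}
\newcommand{\IDc}{\mathrm{ID}_c}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Second-Order Differential Dynamic Programming from Six Inverse-Dynamics Linearizations, with a Converse for Natural Classes of Force Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential Dynamic Programming (DDP) owes its quadratic convergence to second-order derivatives of the dynamics. When a model is available only through its values and Jacobians, these terms are dropped, estimated by Quasi-Newton updates, or differenced at a cost that grows with the number $n$ of degrees of freedom. We ask when this cost can be avoided. For any smooth mechanical system with independent holonomic contacts, we show that six Jacobians of the inverse dynamics, together with the usual first-order data, give the DDP term of the contact dynamics to any accuracy in exact arithmetic. Twelve give the term of an impact. For a fixed contact schedule, local quadratic convergence at nondegenerate solutions is retained. The main result is a converse. Take any class of force laws, polynomial in velocity and acceleration, that is closed under superposition, kinematic maps, changes of the time unit and smooth limits. If even one member is not an Euler--Lagrange expression, then every method, adaptive or randomized, needs $n-O(1)$ Jacobians on that class, and no deterministic first-order optimizer has a dimension-free superlinear rate. The same alternative, six calls against $n-O(1)$, holds for computing gradients from values alone.
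\end{abstract}

\section{Introduction}

Trajectory optimizers for legged robots must decide how many derivatives of the dynamics to pay for. DDP~\cite{mayne} uses Second-Order (SO) derivatives and converges quadratically~\cite{murray}. The iLQR method~\cite{tassa} keeps only the First-Order (FO) ones, and its local rate is in general linear~\cite{baum}. Singh, Russell and Wensing~\cite{singh} derived the SO derivatives of the contact dynamics and used them in the multi-shooting solver of Pellegrini and Russell~\cite{pellegrini}. These derivatives dominated the run time. A Quasi-Newton (QN) estimate built from FO data, with an exact refresh every 50 to 100 iterations, was about ten times faster. Their experiment raises a basic question: how much FO information does it take to replace the SO derivatives altogether?

If the inside of the model is accessible, reverse-mode Automatic Differentiation (AD)~\cite{griewank} gives an answer. Nganga and Wensing~\cite{nganga} used it to obtain the SO term of DDP with the same order of complexity as iLQR, and dedicated recursions have appeared since~\cite{caramizaru,vtp}. These approaches need the source code or the kinematic tree. For a black-box model, finite differences take a number of Jacobian evaluations proportional to $n$. The obstacle is that differencing contracts the derivative tensor along an input direction, while DDP contracts it along an output direction. Boull\'e et al.~\cite{boulle} study the corresponding lack of an adjoint for linear operators.

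Mechanics links these two directions. It has been known since Helmholtz~\cite{helmholtz} that Euler--Lagrange equations have self-adjoint linearizations, and Crouch and van der Schaft~\cite{crouch} developed this property for control systems. Fujimoto and Sugie~\cite{fujimoto} used it to obtain cost gradients from a few experiments on a Hamiltonian plant. Satoh et al.~\cite{satoh} added collisions, which they handle by least-squares estimation. Similar ideas underlie equilibrium propagation and Hamiltonian echo learning~\cite{scellier,lopez,pourcel}. B\"osch et al.~\cite{bosch} collect sufficient conditions for such schemes, and Dauphin and Pourcel~\cite{dauphin} give conditions that are also necessary for echo-based estimators. These works treat first derivatives and particular protocols. They leave open whether some other procedure could do as well without a variational principle.

\subsection{Contributions}

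The first contribution is a six-point formula that gains one order of differentiation from black-box inverse dynamics (Sec.~\ref{sec:six}). It turns six values into a vector--Jacobian product, and six Jacobians into the SO term of DDP. It applies to every smooth Lagrangian model and extends to holonomic contacts and impacts. It is a short consequence of the classical Helmholtz identities, and it gives local quadratic convergence with no SO derivatives of the model (Sec.~\ref{sec:ddp}).

The main contribution is the converse. We consider \emph{natural classes} of force laws. These consist of laws polynomial in velocity and acceleration, and are closed under superposition, kinematic maps, changes of the time unit and smooth limits. We prove that such a class either consists of Euler--Lagrange expressions, or contains one fixed force multiplied by an arbitrary function of all but a bounded number of the coordinates (Sec.~\ref{sec:structure}). In the second case, nothing improves on the order of growth of ordinary finite differences (Sec.~\ref{sec:limits}). Table~\ref{tab} lists the resulting counts. No natural class lies between its two columns. To our knowledge, this classification and the constant count for the SO terms of contacts and impacts are new.

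\begin{table}[t]
\centering
\caption{Calls needed to differentiate $\nu\T E$, for a given vector $\nu$ and an unknown force law $E$ in a natural class}
\label{tab}
\begin{tabular}{lcc}
\toprule
Task & All laws variational & Otherwise\\
\midrule
Gradient from values & at most $6$ & $\Theta(n)$\\
Hessian from Jacobians & at most $6$ & $\Theta(n)$\\
Hessian from values & $O(n)$ & $\Theta(n^2)$\\
\bottomrule
\end{tabular}
\end{table}

All results count calls in exact arithmetic. We claim no saving in arithmetic over AD applied to a known model.

\section{Force Laws and Rigid-Body Dynamics}

We use coordinates $q\in\R^n$, with $v=\dot q$, $a=\ddot q$ and $z=(q,v,a)$. Smooth means $C^\infty$. Sections~\ref{sec:six} and~\ref{sec:ddp} are local, so they apply in a coordinate chart of a floating-base robot.

A \emph{force law} on $\R^n$ is a smooth map $E:\R^{3n}\to\R^n$ that is polynomial in $(v,a)$. Along a smooth curve $q(t)$, its linearization and the formal adjoint of that linearization are
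\begin{align*}
\cJ\xi&=E_q\xi+E_v\dot\xi+E_a\ddot\xi,\\
\cJ^*\xi&=E_q\T\xi-\tfrac{d}{dt}(E_v\T\xi)+\tfrac{d^2}{dt^2}(E_a\T\xi),
\end{align*}
where subscripts denote Jacobians. We call $E$ \emph{variational} if $\cJ=\cJ^*$ along every curve. By the Helmholtz theorem~\cite[Thm.~5.92]{olver}, this holds if and only if $E$ is the Euler--Lagrange expression of some Lagrangian. Equating the coefficients of $\xi,\dot\xi,\ddot\xi$ and transposing gives the equivalent identities
\begin{equation}
\begin{aligned}
E_a\T&=E_a,\\
E_v\T&=2\dot E_a-E_v,\\
E_q\T&=\ddot E_a-\dot E_v+E_q .
\end{aligned}
\label{helm}
\end{equation}

A \emph{mechanical system} has the Lagrangian $L=\frac12v\T M(q)v-V(q)$, with $M,V$ smooth and $M\succ0$. Its Inverse Dynamics (ID) is the variational law $E=M(q)a+b(q,v)$. No tree structure is assumed. A holonomic contact mode is given by a smooth contact position $\phi(q)\in\R^m$, whose Jacobian $J$ has full row rank. Flight is the case $m=0$. With contact force $\lambda$ and $w=(z,\lambda)$, define the constrained ID and the contact acceleration as
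\[
\IDc(w)=E(z)-J(q)\T\lambda,\qquad \alpha(z)=Ja+\dot Jv .
\]
The contact (KKT) dynamics $F(q,v,\tau)=(a,\lambda)$ is the solution of
\begin{equation}
\IDc(w)=S\T\tau,\qquad \alpha(z)=0,
\label{kkt}
\end{equation}
where the constant matrix $S$ selects the actuated joints. The impact map $F^+(q,v_-)=(v_+,\Lambda)$ is the solution of
\begin{equation}
M(v_+-v_-)=J\T\Lambda,\qquad J(v_++cv_-)=0 .
\label{impact}
\end{equation}
The restitution coefficient $c$ is a known constant, and $c=0$ for a plastic impact. Both systems are linear in their unknowns, with the invertible symmetric matrix
\[
K=\begin{bmatrix}M&-J\T\\-J&0\end{bmatrix}.
\]

The model is accessed through calls. A \emph{value call} returns $\IDc$ (or $E$, without contacts) at a chosen argument. A \emph{linearization} also returns the Jacobian there. The argument need not satisfy \eqref{kkt}. Recursive Newton--Euler routines and their FO derivatives~\cite{carpentier,singhFO} provide calls of this kind.

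A quantity is \emph{computable with $k$ calls} on a family of models if there is a procedure with a parameter $\eps$ that makes at most $k$ calls, and whose output tends to that quantity as $\eps\to0$ for every model in the family. The procedure may be adaptive. It may also be randomized, in which case convergence is in probability.

\section{Derivatives from Six Calls}
\label{sec:six}

\subsection{ID Derivatives with Contacts}

For constant vectors $\nu\in\R^n$ and $\eta\in\R^m$, let
\[
\Psi_{\nu,\eta}(w)=\nu\T\IDc(w)-\eta\T\alpha(z).
\]
We omit the subscripts when they are clear. The model is evaluated on the two-parameter family of points
\begin{equation}
P_{t,s}(w)=
\begin{bmatrix}
q+tv+\frac12t^2a\\ v+ta\\ a\\ \lambda
\end{bmatrix}
+s\begin{bmatrix}
\frac12t^2\nu\\ -\frac12t\nu\\ \nu\\ \eta
\end{bmatrix}.
\label{points}
\end{equation}
For $i=-1,0,1$, set
\[
g_i=\frac{\IDc(P_{i\eps,\eps}(w))-\IDc(P_{i\eps,0}(w))}{\eps},
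\]
and define
\begin{equation}
\Gamma_\eps(w)=\Big(\frac{g_1-2g_0+g_{-1}}{\eps^2},\ \frac{g_1-g_{-1}}{\eps},\ g_0\Big).
\label{stencil}
\end{equation}
This uses six points, one of which is $w$ itself.

\begin{theorem}
\label{thm:six}
Let $E$ be variational. Then, locally uniformly in $(w,\nu,\eta)$,
\[
\Gamma_\eps=\nabla_z\Psi+O(\eps),\qquad
\partial_w\Gamma_\eps=\partial_w\nabla_z\Psi+O(\eps).
\]
The gradient $\nabla_z\Psi$ is computable with six value calls. The Hessian $\nabla^2_w\Psi$ is computable with six linearizations, or with $6(3n+m+1)$ value calls. In each case the error is $O(\eps)$.
\end{theorem}

\begin{proof}
\emph{1) FO derivatives.} For fixed $\lambda$, the law $\tilde E=\IDc(\cdot,\lambda)$ is variational, since it differs from $E$ by the gradient of $-\lambda\T\phi$. Let $T(t,s)=\IDc(P_{t,s}(w))$ and $g(t)=\partial_sT(t,0)$. By \eqref{points},
\[
g(t)=\big(\tilde E_a-\tfrac12t\tilde E_v+\tfrac12t^2\tilde E_q\big)\nu-J\T\eta,
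\]
with all matrices evaluated along the curve $q+tv+\frac12t^2a$. Differentiating at $t=0$ and applying \eqref{helm} gives
\begin{align*}
g(0)&=\tilde E_a\T\nu-J\T\eta,\\
2g'(0)&=\tilde E_v\T\nu-2\dot J\T\eta,\\
g''(0)&=\tilde E_q\T\nu-\ddot J\T\eta .
\end{align*}
With $\chi=\eta\T\phi$, we have $J\T\eta=\nabla\chi$ and $\eta\T\alpha=a\T\nabla\chi+v\T\nabla^2\chi\,v$. The gradients of $\eta\T\alpha$ in $a$, $v$ and $q$ are therefore $J\T\eta$, $2\dot J\T\eta$ and $\ddot J\T\eta$. Hence
\begin{equation}
\nabla_z\Psi=\big(g''(0),\,2g'(0),\,g(0)\big).
\label{exact}
\end{equation}

Now let $g^\eps(t)=\int_0^1\partial_sT(t,\theta\eps)\,d\theta$, so that $g_i=g^\eps(i\eps)$. The three blocks of \eqref{stencil} are
\[
\int_{-1}^1(1-|\rho|)(g^\eps)''(\rho\eps)\,d\rho,\quad
\int_{-1}^1(g^\eps)'(\rho\eps)\,d\rho,\quad g^\eps(0).
\]
Thus $\Gamma_\eps$ is a smooth function of $(\eps,w,\nu,\eta)$, including at $\eps=0$, where it equals \eqref{exact}. Both estimates follow.

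\emph{2) SO derivatives.} The map $P_{t,s}$ is affine in $w$, and its linear part is known. So $\partial_w\Gamma_\eps$ is a known linear expression in the Jacobians of $\IDc$ at the same six points. This gives the rows of $\nabla_w^2\Psi$ indexed by $z$. The other rows follow from symmetry and from $\nabla_\lambda^2\Psi=0$. With value calls only, take forward differences of $\Gamma_\eps$ with step $\eps$ in the $3n+m$ coordinates of $w$. By the joint smoothness of $\Gamma_\eps$, the error is again $O(\eps)$.
\end{proof}

Formula \eqref{stencil} divides by $\eps^3$. If the calls have errors of size $\delta$, the error in the six-call formulas becomes $O(\eps+\delta/\eps^3)$.

\subsection{KKT and Impact Derivatives}

DDP needs the Hessians of $\mu\T F$ and $\mu\T F^+$ for a given $\mu\in\R^{n+m}$. Touchdown constraints need the Hessian of $\eta\T\phi$. We take as given the \emph{FO data} of iLQR at the nominal point: the matrix $K$, and the values and Jacobians of $F$, $F^+$ and $\phi$.

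\begin{theorem}
\label{thm:kkt}
For a mechanical system with holonomic contacts, given the FO data, $\nabla^2(\mu\T F)$ is computable with six linearizations and $\nabla^2(\mu\T F^+)$ with twelve. The errors are $O(\eps)$, locally uniformly in the nominal point and in $\mu$. Two linearizations give $\nabla^2(\eta\T\phi)$ exactly.
\end{theorem}

\begin{proof}
Solve $K(\nu,\eta)=\mu$ at the nominal point, and hold $(\nu,\eta)$ fixed. At that point $\nabla_{(a,\lambda)}\Psi=\mu$.

\emph{1) KKT dynamics.} Let $w=(q,v,F(q,v,\tau))$, and let $W$ be its Jacobian with respect to $(q,v,\tau)$. By \eqref{kkt}, $\Psi(w)=\nu\T S\T\tau$ identically. Differentiating once and twice gives
\begin{align}
\nabla(\mu\T F)&=(-\nabla_q\Psi,\ -\nabla_v\Psi,\ S\nu),\label{kktfo}\\
\nabla^2(\mu\T F)&=-W\T\,\nabla^2\Psi(w)\,W.\label{kktso}
\end{align}
The matrix $W$ is part of the FO data, and Theorem~\ref{thm:six} supplies $\nabla^2\Psi$.

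\emph{2) Impact dynamics.} Let $w_+=(q,0,v_+,\Lambda)$ and $w_-=(q,0,v_-,0)$, so that the velocities occupy the acceleration slot. Since $\alpha(q,0,v_\pm)=Jv_\pm$, equation \eqref{impact} gives
\[
\Psi_{\nu,\eta}(w_+)-\Psi_{\nu,-c\eta}(w_-)=0
\]
identically in $(q,v_-)$. Let $W_\pm$ be the Jacobians of $w_\pm$. Differentiating twice gives
\begin{align*}
\nabla^2(\mu\T F^+)={}&W_-\T\nabla^2\Psi_{\nu,-c\eta}(w_-)W_-\\
&-W_+\T\nabla^2\Psi_{\nu,\eta}(w_+)W_+ .
\end{align*}
Theorem~\ref{thm:six} is applied once to each term.

\emph{3) Contact position.} Here we have
\[
\nabla^2(\eta\T\phi)=\partial_q\IDc(z,0)-\partial_q\IDc(z,\eta).\qedhere
\]
\end{proof}

Equation \eqref{kktfo} is the analogous result one order lower. Back-propagating a gradient through the KKT dynamics takes six value calls and one solve with $K$.

\section{Multi-Shooting DDP}
\label{sec:ddp}

Consider a multi-phase problem for a mechanical system with a fixed contact schedule, discretized by an explicit Runge--Kutta method. The costs and equality constraints are known smooth functions of the states, the controls and the outputs of $F$, $F^+$ and $\phi$. Each scalar whose Hessian is needed is then a composition of these maps with known ones. By the chain rule, its Hessian is
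\begin{equation}
\textstyle\sum_i Z_i\T\,\nabla^2(\mu_i\T F_i)\,Z_i .
\label{chain}
\end{equation}
Here $F_i$ runs over the maps in the composition, $Z_i$ is the Jacobian of the input of $F_i$, and $\mu_i$ is the gradient of the scalar with respect to the output of $F_i$. Both $Z_i$ and $\mu_i$ come from FO data, so Theorem~\ref{thm:kkt} provides every term that depends on the model.

We consider two full-step iterations. In each, $X$ is the iterate, $X^*$ is a solution and $R(X)$ is the optimality residual.
\begin{enumerate}
\item \emph{Multi-shooting Newton.} The vector $X$ holds the states, controls and multipliers, and $R$ is the gradient of the Lagrangian of the optimization problem. The step is $X-(\partial R)^{-1}R$. We assume that $\partial R(X^*)$ is invertible.
\item \emph{Classical DDP.} The only constraints are the dynamics and the initial state. The vector $X$ holds the controls, and $R$ is the cost gradient. We assume that the stage Hessians $Q_{uu}$ of the backward pass are positive definite at $X^*$.
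\end{enumerate}
With exact SO terms, both iterations converge locally quadratically. For DDP this is shown in~\cite{murray}.

\begin{theorem}
\label{thm:ddp}
In either iteration, compute the SO terms by Theorem~\ref{thm:kkt} with $0<\eps\le\|R(X)\|$, stopping if $R(X)=0$. Then the iteration converges quadratically from all starting points near $X^*$. Each iteration uses six linearizations per Runge--Kutta stage, twelve per impact and two per contact-position term, for every $n$ and $m$.
\end{theorem}

\begin{proof}
Write one iteration as $\Theta(X,\Delta)$, where $\Delta$ collects additive errors in the symmetrized SO terms. By the assumptions, $\Theta$ is smooth near $(X^*,0)$.

We claim that $\Theta(X^*,\Delta)=X^*$ for all small $\Delta$. For the Newton step this holds because $R(X^*)=0$. For DDP, use backward induction on the stages. If $Q_u=0$ at all later stages, then the value gradient is the costate, whatever $\Delta$ is. Optimality then gives $Q_u=0$ at the current stage. All feedforward terms therefore vanish, which proves the claim.

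It follows that $\partial_\Delta\Theta(X^*,\Delta)=0$, and hence
\[
\|\Theta(X,\Delta)-\Theta(X,0)\|\le C\|\Delta\|\,\|X-X^*\| .
\]
The vectors $\mu_i$ stay bounded near $X^*$, in the case of DDP by backward induction. Theorem~\ref{thm:kkt} then gives $\|\Delta\|=O(\eps)=O(\|X-X^*\|)$. Since $\Theta(X,0)-X^*=O(\|X-X^*\|^2)$, the same bound holds for $\Theta(X,\Delta)-X^*$. The call count follows from \eqref{chain}.
\end{proof}

In the multi-shooting iteration, the vectors $\mu_i$ depend only on the stored multipliers and FO data. All the additional calls can thus run in parallel over the horizon, a property emphasized in~\cite{singh}.

\section{Structure of Non-Variational Force Laws}
\label{sec:structure}

\subsection{Natural Classes}

A lower bound must refer to a family of models, since a single known model needs no calls. We consider families that specify the type of force, but not the mechanism or its coordinates. Let $\cC_n$ be a set of force laws on $\R^n$ for each $n\ge1$. The family $\cC=(\cC_n)$ is a \emph{natural class} if it has the following properties.

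\smallskip
\noindent\emph{(N1) Superposition.} Each $\cC_n$ is a linear space.

\smallskip
\noindent\emph{(N2) Kinematic maps.} If $E\in\cC_k$ and $\psi:\R^n\to\R^k$ is smooth, then $\cC_n$ contains the pullback
\[
(\psi^*E)(z)=\psi'(q)\T E\big(\psi,\ \psi'v,\ \psi'a+\psi''[v,v]\big).
\]
By virtual work, this is the generalized force that $E$ exerts when it is attached to a mechanism through $\psi$.

\smallskip
\noindent\emph{(N3) Unit of time.} If $E\in\cC_n$ and $s>0$, then $E(q,sv,s^2a)$ is in $\cC_n$.

\smallskip
\noindent\emph{(N4) Limits.} A force law is in $\cC_n$ if it is a limit of members of $\cC_n$, locally uniformly with all derivatives.

\smallskip
The variational laws form a natural class, as do the potential forces. Other examples are all positional forces $E(q)$, and all dampers $B(q)v$ with $B$ symmetric.

\subsection{The Structure Theorem}

\begin{theorem}
\label{thm:structure}
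Let $\cC$ be a natural class with a member that is not variational. Then there are an integer $d\ge0$ and constants $\kappa_0=1,\kappa_1,\dots,\kappa_d$ with the following property. For every $N\ge1$ and every smooth $h:\R^N\to\R$, the class contains the law $E^h$ on $q=(y_0,\dots,y_d,x)\in\R^{d+1}\times\R^N$ whose component along $y_r$ is
\begin{equation}
\kappa_r\,h(x)\prod_{i\ne r}\dot y_i,\qquad r=0,\dots,d,
\label{hard}
\end{equation}
and whose components along $x$ are zero.
\end{theorem}

The zero components are the essential part. A function $h$ is easily inserted into a law by a pullback. However, the factor $(\psi')\T$ then produces a force along $\nabla h$, which a single call can reveal. We must combine many pullbacks so that this force cancels while $h$ itself survives.

\begin{proof}
\emph{1) Reduction to a homogeneous polynomial.} Let $E\in\cC_k$ be non-variational. Write $\cH(E)$ for the differences between the two sides of \eqref{helm}. This is a smooth function of $(q,\dot q,\dots,q^{(4)})$, polynomial in the time derivatives, and it is not identically zero. So its Taylor series at some point $(q_0,0,\dots,0)$ is nonzero. By (N2) we may translate so that $q_0=0$.

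Let $E^{(j)}$ be the term of degree $j$ in the Taylor series of $E$ at $z=0$. Taking a Jacobian lowers the degree by one, and a total time derivative preserves it. Thus $\cH(E^{(j)})$ is the Taylor term of degree $j-1$ of $\cH(E)$. Consequently some $E^{(j)}$ with $j\ge1$ is non-variational.

The pullback of $E$ by $q\mapsto\delta q$ is $\delta E(\delta z)$. Moreover,
\[
E^{(j)}(z)=\lim_{\delta\to0}\delta^{-j}\Big(E(\delta z)-\sum_{i<j}\delta^iE^{(i)}(z)\Big),
\]
locally uniformly with all derivatives. By (N1), (N2), (N4) and induction, every $E^{(j)}$ lies in $\cC_k$.

Next, $E^{(j)}(q,sv,s^2a)$ is a polynomial in $s$. Its coefficients lie in $\cC_k$ by (N1), (N3) and interpolation. Their sum is $E^{(j)}$, so one of them is non-variational. We may therefore assume that $E$ is a homogeneous polynomial of degree $j\ge1$ and that, for some $d\ge0$,
\begin{equation}
E(q,sv,s^2a)=s^dE(q,v,a).
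\label{weight}
\end{equation}

\emph{2) A multilinear law.} Write $E(z)=B(z,\dots,z)/j!$, with $B$ symmetric and $j$-linear. For $c_1,\dots,c_{j+1}\in\R^k$ and $\omega\in\R^{j+1}$, define
\[
p_i(\omega)=c_i\T B\big((c_l,\omega_lc_l,\omega_l^2c_l)_{l\ne i}\big),\quad i=1,\dots,j+1 .
\]
The polynomial $p_i$ does not involve $\omega_i$. By \eqref{weight}, it is homogeneous of degree $d$.

Pull $E$ back by $(x_1,\dots,x_{j+1})\mapsto\sum_lt_lx_lc_l$. The result is a polynomial in the parameters $t_l$, so its coefficient $G$ of $t_1\cdots t_{j+1}$ lies in $\cC_{j+1}$. If $D_l$ denotes time differentiation of the factor $x_l$ alone, the components of $G$ are
\begin{equation}
G_i=p_i(D_1,\dots,D_{j+1})\prod_{l\ne i}x_l .
\label{multi}
\end{equation}

We claim that the $c_l$ can be chosen so that $p_2-p_1$ is not identically zero on the hyperplane $H=\{\omega:\sum_l\omega_l=0\}$. Suppose that they cannot. Take a curve $q(t)$ that is a finite sum of vectors multiplied by real exponentials. Along it, $\cJ\xi$ equals $B/(j-1)!$ evaluated on $(\xi,\dot\xi,\ddot\xi)$ and $j-1$ copies of $(q,\dot q,\ddot q)$.

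Expand these copies by multilinearity. Each term selects summands $c_l\exp(\omega_lt)$ of $q(t)$ for $l=3,\dots,j+1$. Put $\sigma=\sum_{l\ge3}\omega_l$. With these $\omega_l$ fixed, regard $p_1$ as a polynomial $\pi_1$ in $\omega_2$, and $p_2$ as a polynomial $\pi_2$ in $\omega_1$. Up to the common factor $1/(j-1)!$, the term contributes
\[
\exp(\sigma t)\,\pi_1(D)\quad\text{and}\quad\exp(\sigma t)\,\pi_2(D)
\]
to the scalar operators $c_1\T\cJ c_2$ and $c_2\T\cJ c_1$, where $D=d/dt$. The adjoint of the first contribution is $\exp(\sigma t)\pi_1(-D-\sigma)$. This equals the second contribution, because $p_1=p_2$ on $H$.

Since $c_1$ and $c_2$ are arbitrary, $\cJ=\cJ^*$ along every such curve. These curves realize all values of $(q,\dot q,\dots,q^{(4)})$ at $t=0$, as is seen by using five distinct exponents. So $\cH(E)=0$, a contradiction. We now fix vectors $c_l$ as in the claim.

\emph{3) Pullback by products.} Take a finite set of new coordinates $y_i$, and assign each to a slot $\beta(i)\in\{1,\dots,j+1\}$. Let $G^\beta\in\cC$ be the pullback of $G$ by
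\[
x_l=\prod_{i:\,\beta(i)=l}y_i ,
\]
where an empty product is $1$. From here on, $D_i$ differentiates the factor $y_i$ alone, and $e_l$ are the unit vectors of $\R^{j+1}$.

The component of $G^\beta$ along $y_r$ is $G_{\beta(r)}$ times the undifferentiated product of the other coordinates in slot $\beta(r)$. By the Leibniz rule, differentiating $x_l$ amounts to applying $\sum_{\beta(i)=l}D_i$. Since $p_{\beta(r)}$ does not involve its own slot, \eqref{multi} becomes
\begin{equation}
G^\beta_r=p_{\beta(r)}(\Omega)\prod_{i\ne r}y_i,\qquad \Omega=\sum_iD_i\,e_{\beta(i)} .
\label{prod}
\end{equation}

\emph{4) An alternating sum.} The vectors $e_l-e_1$ span $H$, and $p_2-p_1$ restricts to a nonzero form of degree $d$ on $H$. So there are slots $l_1,\dots,l_d$ such that, with $\xi_r=e_{l_r}-e_1$,
\begin{equation}
\partial_{\xi_1}\cdots\partial_{\xi_d}(p_2-p_1)\ne0 .
\label{nonzero}
\end{equation}
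Also set $l_0=2$ and $\xi_0=e_2-e_1$.

Use the $d+2$ coordinates $y_0,\dots,y_d,y_*$. For $I\subseteq\{0,\dots,d\}$, let $\beta_I$ assign $y_r$ to slot $l_r$ when $r\in I$, and assign all other coordinates, including $y_*$, to slot $1$. The corresponding vector in \eqref{prod} is
\[
\Omega_I=\Omega_\emptyset+\sum_{r\in I}D_r\xi_r .
\]
By (N1), the class contains
\[
\widehat G=\sum_I(-1)^{d+1-|I|}\,G^{\beta_I}.
\]

The component of $\widehat G$ along $y_*$ involves the same polynomial $p_1$ for every $I$. It is a mixed finite difference of order $d+1$ of a polynomial of degree at most $d$. Hence it is zero.

For the component along $y_r$, split the sum according to whether $r\in I$. The terms with $r\in I$ form a mixed difference of order $d$ of $p_{l_r}$, with increments $D_i\xi_i$ for $i\in\{0,\dots,d\}\setminus\{r\}$. The remaining terms form minus the same difference of $p_1$, at another base point. For a polynomial of degree at most $d$, such a difference does not depend on the base point, and equals the mixed derivative along the increments. Therefore
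\[
\widehat G_r=\kappa_r\,y_*\prod_{i\ne r}\dot y_i,\qquad
\kappa_r=\Big(\prod_{i\ne r}\partial_{\xi_i}\Big)(p_{l_r}-p_1),
\]
where $i$ ranges over $\{0,\dots,d\}$. By \eqref{nonzero}, $\kappa_0\ne0$, and we divide $\widehat G$ by it.

Finally, pull $\widehat G$ back by $(y,x)\mapsto(y,h(x))$. Its component along $y_*$ is zero, so no force appears along $x$. The result is $E^h$.
\end{proof}

As an example, start from the scalar damper $E=v$. Then $j=d=1$, and $G$ is the damper with Rayleigh function $\dot x_1\dot x_2$. Writing primes for time derivatives of products, the alternating sum is the identity
\[
\dot y_*(y_0y_1)'-(y_*y_1)'\dot y_0-(y_*y_0)'\dot y_1=-2y_*\dot y_0\dot y_1 .
\]
The right side depends on $y_*$ but exerts no force along it.

\section{Limits of Quasi-Newton Approximation}
\label{sec:limits}

A value call to $E^h$ is determined by $h$ at one point. A linearization is determined by $h$ and $\nabla h$ at one point. Theorem~\ref{thm:structure} thus reduces every non-variational natural class to the usual black-box model of a scalar function, where standard lower-bound arguments apply.

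\subsection{Recovery of Derivatives}

\begin{lemma}
\label{lem}
Let $A$ be a standard Gaussian vector in a Euclidean space. Suppose a procedure observes finitely many adaptively chosen linear functionals of $A$, whose common kernel always has dimension at least $p\ge1$. Then its estimate of $A$ has mean squared error at least $p$. No family of such procedures converges to $A$ in probability for every fixed $A$.
\end{lemma}

\begin{proof}
Condition on the random seed. By induction on the observations, the conditional law of $A$ is a standard Gaussian on the affine subspace compatible with them. This gives the first claim. It also shows that the error exceeds $1$ with probability at least $0.3$. Convergence for every fixed $A$ would make this probability tend to zero, by dominated convergence.
\end{proof}

\begin{theorem}
\label{thm:dichotomy}
Let $\cC$ be a natural class, and consider the derivatives of $\nu\T E$ at $z$, for given $(\nu,z)$ and unknown $E\in\cC_n$.
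\begin{enumerate}
\item If all members of $\cC$ are variational, the gradient is computable with six value calls. The Hessian is computable with six linearizations, or with $6(3n+1)$ value calls.
\item Otherwise there is a constant $d$, depending only on $\cC$, such that the following holds whenever $N=n-d-1\ge1$. The gradient needs at least $N$ value calls. The Hessian needs at least $N$ linearizations, and at least $N(N+1)/2$ calls if only values are available.
\end{enumerate}
In particular, the Hessian is computable with $o(n)$ linearizations if and only if every member of $\cC$ is an Euler--Lagrange expression.
\end{theorem}

\begin{proof}
The first case is Theorem~\ref{thm:six} with $m=0$. In the second case use the laws $E^h$. Let $\nu$ select the component along $y_0$, and take $\dot y=(1,\dots,1)$, so that $\nu\T E^h=h(x)$.

For the gradient, let $h(x)=A\T x$ with $A$ standard Gaussian in $\R^N$. Each value call observes at most one linear functional of $A$. Lemma~\ref{lem} rules out fewer than $N$ calls.

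For the Hessian, let $h(x)=\frac12x\T Ax$, with $A$ standard Gaussian in the space of symmetric matrices with the Frobenius norm. A value call again observes at most one functional, which gives the bound $N(N+1)/2$. A linearization is determined by the product $Ax$. After $k<N$ products, the symmetric matrices that annihilate all queried vectors form a space of dimension at least $(N-k)(N-k+1)/2\ge1$. Lemma~\ref{lem} applies once more.
\end{proof}

Ordinary finite differences match these lower bounds up to constant factors, which completes Table~\ref{tab}. The obstruction is not limited to high accuracy. In the proof, any estimate from $N/2$ linearizations has mean squared error at least a quarter of $\mathbb{E}\|A\|_F^2$.

\subsection{Convergence Rate}

An optimizer need not recover Hessians, so we also bound its progress directly. Take a non-variational natural class, and the unit-mass plant $\ddot q+E^h=S\T\tau$ with $h(0)=0$ and the coordinates $x$ actuated. Start from $q=0$, $\dot x=0$ and $\dot y=(1,\dots,1)$. Take two semi-implicit Euler steps of unit length, with control $u$ in the first and zero in the second.

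After the first step, $x=u$ and $\dot y$ is unchanged. After the second, $\dot y_0=1-h(u)$. With control cost $\frac12\|u\|^2$ and terminal cost $1-\dot y_0$, the total cost is
\begin{equation}
\Phi(u)=\tfrac12\|u\|^2+h(u).
\label{cost}
\end{equation}
Every smooth $\Phi$ with $\Phi(0)=0$ arises in this way. A linearization of the inverse or forward dynamics reveals no more than $\Phi$ and $\nabla\Phi$ at one point.

\begin{theorem}
\label{thm:rate}
Let $\cC$ be a non-variational natural class, and let $N\ge2k+2$. For every deterministic method that makes $k$ linearizations and returns a control $\hat u$, there is a problem \eqref{cost} with $\Phi$ quadratic and $\frac12I\preceq\nabla^2\Phi\preceq\frac32I$, whose minimizer satisfies $\|u^*\|\le2$ and
\[
\|\hat u-u^*\|\ge4^{-k}.
\]
\end{theorem}

\begin{proof}
We use the standard resisting oracle~\cite{nemirovski,carmon}. For orthonormal vectors $b_1,\dots,b_{k+1}$, let
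\[
h(u)=-b_1\T u-\tfrac14\sum_{i=1}^k(b_i\T u)(b_{i+1}\T u).
\]
If $u$ is orthogonal to $b_i,\dots,b_{k+1}$, then $h(u)$ and $\nabla h(u)$ involve only $b_1,\dots,b_i$.

Let $u_1,\dots,u_k$ be the $x$-arguments of the calls, and let $u_{k+1}=\hat u$. Once $u_i$ is known, choose a unit vector $b_i$ orthogonal to $u_1,\dots,u_i$ and to $b_1,\dots,b_{i-1}$. This is possible since $N\ge2k+2$. The answer to call $i$ is then determined, and later choices are consistent with it.

The Hessian of $\Phi$ is $I-\frac14U$. In the basis $(b_i)$, the matrix $U$ is the adjacency matrix of a path, and it vanishes on the orthogonal complement. Thus $\|U\|\le2$ and $u^*=\sum_{l\ge0}(U/4)^lb_1$, so $\|u^*\|\le2$. All terms have nonnegative coordinates in this basis, and the term $l=k$ gives $b_{k+1}\T u^*\ge4^{-k}$. Since $b_{k+1}\T\hat u=0$, the result follows.
\end{proof}

One exact Newton step on $\Phi$ solves each of these problems. Yet no deterministic QN update, whether applied to the cost Hessian or to the dynamics tensor, achieves a superlinear rate on them that is uniform in $n$.

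\subsection{Role of the Assumptions}

In the first three examples, $h(x)=\frac12x\T Ax$ with $x\in\R^N$. As shown above, recovering $A$ takes $N$ matrix--vector products.

\emph{1) Only one order is gained.} Let $L=\frac12\|v\|^2-yh(x)$. Its ID is $(\ddot y+h(x),\ \ddot x+yAx)$, so a value call is determined by $Ax$. The Hessian in $x$ of the first component is $A$. It needs $N$ value calls, although the system is mechanical.

\emph{2) Forward dynamics alone is not enough.} Let $L=\frac12(\dot y+x\T A\dot x)^2+\frac12\|\dot x\|^2$, with only $y$ unactuated. The forward dynamics is
\[
\ddot x=\tau,\qquad \ddot y=-\dot x\T A\dot x-x\T A\tau .
\]
Its value and Jacobian are determined by $Ax$, $A\dot x$ and $A\tau$, while the Hessian of $\ddot y$ in $\dot x$ is $-2A$. A method that sees only forward-dynamics values and Jacobians, as the QN update in~\cite{singh} does, therefore needs $N/3$ of them to recover this term.

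\emph{3) Contacts must be holonomic.} Take unit masses with the single constraint $\dot y_1+h(x)\dot y_2=0$, so that $J=(1,h(x),0)$. The values and Jacobians of $\IDc$ and $\alpha$ are determined by $Ax$ and $A\dot x$. The Hessian in $x$ of the $y_2$ component of $\IDc$ is $-\lambda A$. For $\lambda\ne0$, it needs $N/2$ linearizations.

\emph{4) Property (N3) cannot be dropped.} Fix a known $\gamma\ne0$. The laws $E(q,v,a+\gamma v)$ with $E$ variational satisfy (N1), (N2) and (N4), because this substitution commutes with pullbacks. They include the non-variational law $a+\gamma v$. Six calls still suffice, since the substitution can be undone.

The lower bounds concern forces whose dependence on the configuration is unknown. A known term, such as a joint friction model, can be subtracted and differentiated separately. The bounds also do not apply to families with finitely many parameters, such as the rigid-body models of one given kinematic tree.

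\section{Conclusions}

For mechanical systems with holonomic contacts, the SO terms of DDP follow from six FO evaluations of the inverse dynamics per stage, and twelve per impact. In exact arithmetic, this gives local quadratic convergence at nondegenerate solutions of fixed-schedule problems, with no derivative tensors and no refresh period to tune. Among natural classes of force laws, a dimension-independent count is possible exactly when every law obeys Hamilton's principle. A single non-variational member raises the count to $n-O(1)$, and excludes dimension-free superlinear convergence for deterministic FO methods. The floating-point behavior of the six-point formula on robot models has not been tested here.

\end{document}
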